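\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcounter{num}
\newenvironment{stmt}[1]{\medbreak\refstepcounter{num}\noindent
  \textsc{#1} \thenum. --- \itshape}{\par\medbreak}
\newenvironment{example}{\medbreak\refstepcounter{num}\noindent
  \textsl{Example} \thenum. --- }{\par\medbreak}
\newenvironment{pf}[1][Proof]{\smallbreak\noindent\textsc{#1.} --- }
  {\hfill$\blacksquare$\par\medbreak}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cO}{\mathcal O}

\begin{document}

\begin{center}
{\LARGE Changes of flat outputs in differential dimension $2$
map onto a free group\par}
\bigskip
{\Large Un quotient libre du groupe des changements de sorties plates
en dimension différentielle $2$\par}
\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

{\small
\noindent\textbf{Abstract.}
For every ordinary differential field $k$ of characteristic $0$, the group of
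differential $k$-automorphisms of $k\langle x_1,x_2\rangle$ retracts onto a free
group of rank $|k|$. Every group of cardinality at most $|k|$ is therefore a
quotient of it. The retraction comes from an invariant of pairs of flat outputs,
which is also defined, locally and generically, for smooth flat systems of
differential dimension $2$. It gives an exact lower bound. For each $s\ge2$ we
exhibit two flat outputs such that passing from one to the other, by adding and
removing state variables one at a time, requires $2s+1$ state variables.

\medskip
\noindent\textbf{Résumé.}
Pour tout corps différentiel ordinaire $k$ de caractéristique nulle, le groupe
des $k$-automorphismes différentiels de $k\langle x_1,x_2\rangle$ se rétracte sur
un groupe libre de rang $|k|$. L'invariant utilisé existe aussi, localement et
génériquement, pour les systèmes plats lisses de dimension différentielle $2$.
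Il fournit une borne inférieure exacte sur le nombre de variables d'état
nécessaires pour relier certaines sorties plates.
}

\section*{Version française abrégée}

Pour $s\ge2$ et $\lambda\in k$, la fonction
$w=(x_2^{(s)}-\lambda x_2)/(x_1^{(s)}-\lambda x_1)$ est la première composante
d'un automorphisme $\varphi_{s,\lambda}$ de $k\langle x_1,x_2\rangle$
(prop.~\ref{pade}). Nous associons à tout couple de sorties plates un mot en des
lettres $a_{s,\lambda}$, de façon multiplicative. Le mot de
$\varphi_{s,\lambda}$ est $a_{s,\lambda}$, et celui d'une transformation de de
Jonquières est vide (th.~\ref{main}). Tout groupe de cardinal au plus $|k|$ est
donc un quotient du groupe de Cremona différentiel du plan (cor.~\ref{group}).
De plus, pour réaliser $\varphi_{s,\lambda}$ en ajoutant et en retirant des
variables d'état une à une, il faut en utiliser $2s+1$, et cela suffit
(th.~\ref{states}).

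La preuve place tous les états du système dans un même arbre, celui des réseaux
sur le corps gauche des opérateurs pseudo-différentiels. La condition de
Frobenius attribue une hauteur à chaque sommet. Elle permet de reconnaître
certaines arêtes, dont on lit les étiquettes le long d'un chemin.

\section*{Introduction}

A flat system \cite{FLMR} has many flat outputs. In differential dimension $1$
they differ only by a change of variable. In dimension $2$, Ollivier and Sadik
\cite{OS} state that every parametrizable system is flat. They look for a flat
output by a descent, each step of which removes a state variable, possibly after
adding one. It is natural to try to improve such an existence statement into a
description of \emph{all} flat outputs, using these steps and a short list of
further transformations. For the trivial system, this contains Ritt's question
whether Noether's theorem on the plane Cremona group has a differential analogue.
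The closest earlier result is due to Ollivier \cite{O}, who used a flat system of
Rouchon to show that de Jonquières transformations do not generate the
differential Cremona group. For polynomial automorphisms, wild examples with at
least two derivations are given in \cite{DNU}.

We show that the obstruction is as large as it can be: \emph{the differential
Cremona group of the plane over $k$ has the same cardinality as $k$, and every
group of at most that cardinality is a quotient of it}. Over $\mathbf R$ or
$\mathbf C$, no countable list added to the de Jonquières transformations
generates it, even as a normal subgroup. The same invariant gives the exact
number of state variables needed to reach certain flat outputs. This number is
unbounded, although the system itself has a state with two components. None of
the results of \cite{OS} is used.

The ordinary Cremona group of the complex plane is generated by involutions, so
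it has no nontrivial free quotient. Large quotients, obtained by counting links
in a factorization, are known over non-closed fields \cite{LZ} and in higher
dimension \cite{BLZ}. From dimension $4$ on, every group of cardinality at most
$|\mathbf C|$ occurs \cite{BSY}. We borrow this strategy, but replace the
Sarkisov program by Serre's tree of lattices \cite{Serre}. The filtrations
attached to its vertices are of the kind studied in \cite{AMP}, and the path of
\S\ref{sec-path} extends the chain of prolongations used in \cite{GKS} for
$(x,u)$-flat systems.

\section{Flat outputs and states}

We treat two settings together. In both, $K$ is a differential field with
derivation $\delta$, also written $f\mapsto f'$, and $k$ is a differential
subfield.

In the \emph{algebraic setting}, $k$ is any ordinary differential field of
characteristic $0$ and $K=k\langle x_1,x_2\rangle$. We write $G(k)$ for the group
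of $k$-automorphisms of $K$ that commute with $\delta$.

In the \emph{smooth setting}, $k=\mathbf R$ and $O$ is a nonempty open subset of
the trivial system $T^2/U$ of \cite{OS}, with coordinates $x_i^{(j)}$ over an
arbitrary base diffiety $U$. The base may contain the time, and is never
transformed. We fix a maximal filter of nonempty open subsets of $O$, and let $K$
be the ring of germs of functions along it. If $\{f\ne0\}$ is not in the filter,
then $f$ vanishes on some member of the filter; so $K$ is a field. This is only a
way of working at generic points. Finitely many functions, defined on a common
nonempty open set, can be studied in $K$ by choosing a filter containing that
set. Conversely, finitely many identities in $K$ hold on a nonempty open set.

In both settings, $\Omega$ is the $K$-vector space with basis the $dx_i^{(j)}$,
differentials being relative to $k$ or to $U$. It is a free module of rank $2$
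over $D=K[\delta]$, and $d$ commutes with $\delta$. A subspace $F\subset\Omega$ is
\emph{integrable} if $dF\subset F\wedge\Omega$. This can be checked on a basis of
$F$, and it holds if $F$ is spanned by exact forms. Whenever the differentials of
a family of functions form a basis of $\Omega$, the corresponding partial
derivations of $K$ commute, since $d^2=0$.

\begin{stmt}{Definition}
A \emph{flat output} is a pair $y\in K^2$ such that $dy_1,dy_2$ is a $D$-basis of
$\Omega$. The \emph{order} of $f$ in $y$ is the largest $j$ such that some
$\partial f/\partial y_i^{(j)}$ is nonzero.

A \emph{state} with $n$ components is a tuple $X\in K^n$ whose differentials are
independent over $K$, generate $\Omega$ over $D$, and satisfy
$\dim\spn(dX,dX')=n+2$. Two states are related by a \emph{move} if $\spn(dX)$ for
one of them is a hyperplane in $\spn(dX)$ for the other.
\end{stmt}

Flat outputs in the sense of \cite{FLMR,OS} are flat outputs in this sense, and
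each is a state with $2$ components. States with the same span are identified.
As long as they produce states, the reductions i) and ii) of \cite{OS} consist of
one move and of at most two moves respectively. From now on, $x$ denotes an
arbitrary flat output.

\begin{stmt}{Proposition}\label{pade}
Let $s\ge2$, $\lambda\in k$, $P=\delta^s-\lambda$ and $w=Px_2/Px_1$. The function
$\eta\in k\langle x\rangle$ constructed in \S\ref{sec-pade} satisfies
$k\langle w,\eta\rangle=k\langle x\rangle$, and
$\varphi_{s,\lambda}(x):=(w,\eta)$ is a flat output.
\end{stmt}

Thus $\varphi_{s,\lambda}$ is an element of $G(k)$. For real $\lambda$ it is also
an isomorphism between dense open subsets of $T^2/U$. Let $\mathbf F$ be the free
group on letters $a_{s,\lambda}$, where $s\ge2$ and $\lambda\in k$.

\begin{stmt}{Theorem}\label{main}
In both settings, one can attach to every pair of flat outputs an element
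$\rho(x,y)\in\mathbf F$ in such a way that:

\noindent\emph{a)} $\rho(x,y)\rho(y,z)=\rho(x,z)$;

\noindent\emph{b)} $\rho(x,\varphi_{s,\lambda}(x))=a_{s,\lambda}$;

\noindent\emph{c)} if one component of $y$ has order at most $r$ in $x$, then
$\rho(x,y)$ involves only letters with $s\le r$;

\noindent\emph{d)} if $x$ and $y$ are joined by moves through states with at most
$n$ components, then $\rho(x,y)$ involves only letters with $2s+1\le n$.
\end{stmt}

\begin{stmt}{Corollary}\label{group}
The map $\sigma\mapsto\rho(x,\sigma x)$ is a homomorphism $G(k)\to\mathbf F$. The
$\varphi_{s,\lambda}$ freely generate a retract of $G(k)$, and every group of
cardinality at most $|k|$ is a quotient of $G(k)$.

The kernel contains every $\sigma$ with a component of order at most $1$, in
particular the de Jonquières transformations. It also contains every $\sigma$
that has finite order or preserves $\spn(dX)$ for some state $X$.
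\end{stmt}

\begin{stmt}{Theorem}\label{states}
In both settings, let $s\ge2$ and $\lambda\in k$. Consider a finite chain of
states from $x$ to $\varphi_{s,\lambda}(x)$. Suppose that each step is a move, or
replaces a flat output by another one having a component of order less than $s$
in it. Then some state of the chain has at least $2s+1$ components.

There is such a chain, made of moves only, in which no state has more than $2s+1$
components.
\end{stmt}

\section{The tree of lattices}

Let $\widehat D=K((\delta^{-1}))$ be the skew field of formal pseudo-differential
operators. Put $\pi=\delta^{-1}$ and $R=K[[\pi]]$. A nonzero element of
$\widehat D$ is a unit of $R$ times a power of $\delta$, whose exponent is its
\emph{order}. We have $\delta R=R\delta$ and $R/\pi R=K$. The left vector space
$M=\widehat D\otimes_D\Omega$ has dimension $2$, and
\begin{equation}\label{split}
M=\Omega\oplus\pi R\,dx_1\oplus\pi R\,dx_2 .
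\end{equation}

A \emph{lattice} is a finitely generated $R$-submodule $\Lambda$ spanning $M$. As
over a commutative discrete valuation ring, it is free of rank $2$, and two of
its elements form a basis if and only if their classes form a basis of
$\Lambda/\pi\Lambda$. A \emph{vertex} is a class
$[\Lambda]=\{\delta^j\Lambda: j\in\mathbf Z\}$. Two vertices are \emph{adjacent}
if they have representatives $\Lambda'\subset\Lambda$ with
$\dim_K\Lambda/\Lambda'=1$. In that case $\pi\Lambda$ has codimension $1$ in
$\Lambda'$, so the relation is symmetric.

\begin{stmt}{Lemma}\label{tree}
This graph is a tree.
\end{stmt}

\begin{pf}
We recall the argument of \cite[II.1.1]{Serre}, which does not need
commutativity. Two vertices have representatives $\Lambda'\subset\Lambda$, and a
composition series of $\Lambda/\Lambda'$ gives a path between them.

A path without backtracking is represented by lattices
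$\Lambda_0\supset\dots\supset\Lambda_n$, each of codimension $1$ in the preceding
one, with $\Lambda_{i+1}\ne\pi\Lambda_{i-1}$. Then $\Lambda_{i+1}$ and
$\pi\Lambda_{i-1}$ define distinct lines of $\Lambda_i/\pi\Lambda_i$, so
$\Lambda_i=\Lambda_{i+1}+\pi\Lambda_{i-1}$. For $n\ge1$ it follows that
$\Lambda_n+\pi\Lambda_0=\Lambda_1$. Hence $[\Lambda_n]\ne[\Lambda_0]$.
\end{pf}

The \emph{levels} of a vertex $v=[\Lambda]$ are the finite-dimensional spaces
$F_j=\delta^j\Lambda\cap\Omega$. Its \emph{height} $h(v)$ is $0$ if all levels are
integrable. Otherwise it is $2$ plus the supremum of the dimensions of the
non-integrable levels.

For a state $X$, let $[X]$ be the class of $\sum R\,dX_i$. For a flat output $y$
and $l\ge0$, let $[y]_l$ be the class of $R\delta^l dy_1+R\,dy_2$. The vertices
$[y]=[y]_0,[y]_1,[y]_2,\dots$ form a path and have height $0$. All levels of $[y]$
have even dimension, whereas $K\,dy_1$ is a level of $[y]_l$ for $l>0$.

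\begin{stmt}{Lemma}\label{lem-state}
\emph{a)} If $X$ has $n$ components, then $h([X])\le n$.

\noindent\emph{b)} States related by a move have adjacent vertices.

\noindent\emph{c)} If a level $F_j$ is spanned by exact forms and
$\dim F_j/F_{j-1}=2$, then $F_j=\spn(dX)$ for a state $X$.
\end{stmt}

\begin{pf}
a) Choose $u_1,u_2$ among the $X_i'$ such that $dX'=A\,dX+B\,du$ for matrices
$A,B$ over $K$. Then $\Omega$ is spanned by $dX$ and the $du^{(j)}$. The entries
of $(\delta-A)^{-1}B$ lie in $\pi R$, and $dX=(\delta-A)^{-1}B\,du$. So
$du_1,du_2$ is a basis of $M$, and $\Lambda=\sum R\,dX_i$ equals
$\pi(R\,du_1+R\,du_2)$. For $j\ge0$ we get
\[
F_j=\spn(dX,du,\dots,du^{(j-1)}),
\]
which is integrable and has dimension $n+2j$. The other levels lie in $F_{-1}$,
the kernel of the surjection $F_0\to\Lambda/\pi\Lambda$, of dimension $n-2$.

b) The two lattices satisfy $\tilde\Lambda\subset\Lambda$. For large $j$,
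(\ref{split}) identifies $\delta^j\Lambda/\delta^j\tilde\Lambda$ with
$F_j/\tilde F_j$, which has dimension $1$ by the proof of a).

c) Here $F_j$ maps onto $\delta^j\Lambda/\delta^{j-1}\Lambda$, so $\delta F_j$
maps onto the next such quotient. Hence $F_{j+1}=F_j+\delta F_j$ and
$\dim F_{j+1}/F_j=2$. By induction, $F_j$ generates $\Omega$.
\end{pf}

\section{Following one component of a flat output}\label{sec-path}

In this section $x$ and $(w,\eta)$ are arbitrary flat outputs, and $s\ge0$ is the
order of $w$ in $x$. Exchanging $x_1$ and $x_2$ if necessary, we assume that
$\partial w/\partial x_2^{(s)}\ne0$. Put
\[
\Lambda=R\,dx_1+R\,dx_2,\qquad E_j=\delta^j\Lambda\cap\Omega,\qquad
W_l=\spn(dw,\dots,dw^{(l)}),\qquad N=D\,dw,
\]
with $W_{-1}=0$. The elements $\pi^s dw$ and $dx_1$ form a basis of $\Lambda$. So
the vertices
\[
v_i=[\Lambda_i],\qquad \Lambda_i=R\delta^{i-s}dw+R\,dx_1\qquad(i\ge0)
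\]
form a path starting at $[x]$. We shall compute their levels.

Let $X$ be the column of the $2s$ functions $x_i^{(a)}$ with $a<s$. Let $u$ be
$x_1^{(s)}$ plus any $k$-linear combination of them; this freedom will be used in
\S\ref{sec-pade}. Then
\begin{equation}\label{basis}
dX,\qquad du,du',\dots,\qquad dw,dw',\dots
\end{equation}
is a basis of $\Omega$, and $E_{s-1}=\spn(dX)$.

For $\omega\in M$, let $\nu(\omega)$ be the order of the coefficient of $d\eta$ in
the basis $(dw,d\eta)$. Put $\kappa=\nu(dx_1)\ge0$. Then $\nu<\kappa+s$ on
$E_{s-1}$, and $\nu(du^{(a)})=\kappa+s+a$. The subspace $\{\nu<\kappa+s\}$ of
$\Omega/N$, of dimension $\kappa+s$, therefore has the basis $dX$. Consequently
\begin{equation}\label{kappa}
\nu(dx_1)=s,\qquad E_{s-1}\oplus N=\{\omega\in\Omega:\nu(\omega)<2s\}.
\end{equation}
For $q\ge0$, the space
\[
C_q=\{\omega\in E_{s-1}:\nu(\omega)<2s-q\}
\]
thus has dimension $\max(2s-q,0)$.

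Let $L_l$ be the field of all $f\in K$ such that $df$ involves no $dw^{(a)}$ with
$a>l$ in the basis (\ref{basis}). It is stable under the partial derivations
relative to that basis. Since $dX'\in\spn(dX,du,dw)$, we have
$\delta L_l\subset L_{l+1}$ for $l\ge0$, and
\[
dX'\equiv A\,dX+g_0\,du \pmod{K\,dw}
\]
for a matrix $A$ and a column $g_0$ over $L_0$. We form the usual controllability
vectors
\[
g_{q+1}=Ag_q-g_q'.
\]
The entries of $g_q$ lie in $L_q$. For a row $p\in K^{2s}$, put $p^+=p'+pA$. Then
\begin{equation}\label{plus}
p^+g_q=pg_{q+1}+(pg_q)'.
\end{equation}

\begin{stmt}{Lemma}\label{levels}
\emph{a)} Put $l=i+j-s$. The level $\delta^j\Lambda_i\cap\Omega$ is $E_j+W_l$ if
$j\ge s-1$. If $j\le s-1$ and $l\ge-1$, it is $C_q\oplus W_l$ with $q=s-1-j$, so
that $i=q+l+1$. If $l<-1$, it is contained in $C_i$.

\noindent\emph{b)} We have $p\,dX\in C_q$ if and only if
$pg_0=\dots=pg_{q-1}=0$.

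\noindent\emph{c)} The space $C_q\oplus W_l$ is integrable if $l\ge q-1$.
\end{stmt}

\begin{pf}
a) We have $\delta^j\Lambda_i=\delta^j\Lambda+R\delta^l dw$. If $l\ge-1$, then
$R\delta^l dw=W_l+R\pi\,dw$, so the level is
\[
W_l+\bigl((\delta^j\Lambda+R\pi\,dw)\cap\Omega\bigr).
\]
For $j\ge s-1$ we have $R\pi\,dw\subset\delta^j\Lambda$, which gives the first
case. For $j\le s-1$, the lattice
$\delta^j\Lambda+R\pi\,dw=R\pi\,dw+R\delta^j dx_1$ is the part of
$\delta^{s-1}\Lambda$ on which $\nu\le s+j$, by (\ref{kappa}). This gives the
second case. A level with $l<-1$ lies in the level of the same vertex with
$l=-1$, which is $C_i$.

b) Modulo $N$, we have $\delta(p\,dX)\equiv p^+dX+(pg_0)\,du$, and $\nu(du)=2s$.
So for $q\ge1$, the form $p\,dX$ lies in $C_q$ if and only if $pg_0=0$ and
$p^+dX\in C_{q-1}$. We conclude by induction, using (\ref{plus}).

c) We may assume $q\ge1$. By b), $C_q$ has an echelon basis
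\[
\omega_a=dX_a+\sum_{b\in B}c_{ab}\,dX_b\qquad(a\notin B),\qquad c_{ab}\in L_{q-1}.
\]
Let $Z$ be spanned by the $dX_b$, $b\in B$, and all the $du^{(j)}$. Then
$\Omega=C_q\oplus N\oplus Z$ and $dc_{ab}\in C_q\oplus W_{q-1}\oplus Z$. Hence
$d\omega_a$ is congruent modulo $(C_q+W_{q-1})\wedge\Omega$ to some
$\zeta_a\in\bigwedge^2Z$. By (\ref{kappa}), $C_q+N$ is spanned by $N$ and the
$d\eta^{(j)}$ with $j<2s-q$, so it is integrable. Therefore
$\zeta_a\in(C_q+N)\wedge\Omega$, which forces $\zeta_a=0$.
\end{pf}

\begin{stmt}{Proposition}\label{upper}
All the $v_i$ have height at most $2s+1$. There is a path from $[x]$ to
$[w,\eta]$ whose vertices all have height at most $2s+1$.
\end{stmt}

\begin{pf}
We have $h(v_0)=0$. Let $i\ge1$. By lem.~\ref{levels}, a non-integrable level of
$v_i$ either lies in $C_i$, or equals $C_q\oplus W_l$ with $q<2s$ and $l\le q-2$.
In both cases its dimension is at most $2s-1$.

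For large $i$, (\ref{kappa}) gives
$\Lambda_i=R\delta^{i-s}dw+R\delta^s d\eta$, that is, $v_i=[w,\eta]_{i-2s}$. From
there we reach $[w,\eta]$ through the vertices $[w,\eta]_l$, of height $0$.
\end{pf}

\section{Padé transformations and labelled edges}\label{sec-pade}

Now let $s\ge2$, $P=\delta^s-\lambda$, $u=Px_1$ and $w=Px_2/u$. Let $X$ be as
above, and let $\varepsilon_i$ be the unit column at the place of $x_i^{(s-1)}$.
Then
\[
X'=AX+ug_0,\qquad g_0=\varepsilon_1+w\varepsilon_2,
\]
where $A$, with entries in $k$, consists of two companion blocks of $P$. Define
$g_{q+1}=Ag_q-g_q'$ as before. The entries of $g_q$ lie in $k[w,\dots,w^{(q)}]$,
and
\begin{equation}\label{top}
\partial g_q/\partial w^{(q)}=(-1)^q\varepsilon_2 .
\end{equation}
The $w^{(n)}$ are algebraically independent over $k$, because $dw\ne0$ and
$\Omega$ is torsion-free over $D$.

\begin{stmt}{Lemma}\label{det}
Both $(g_0,\dots,g_{2s-1})$ and $(g_0,\dots,g_{2s-2},\varepsilon_2)$ are bases of
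$K^{2s}$.
\end{stmt}

\begin{pf}
First let $\lambda=0$. For a row $p$, put $f_i(\tau)=pe^{-\tau A}\varepsilon_i$.
This identifies rows with pairs of polynomials of degree less than $s$, and
$f_2(0)=p\varepsilon_2$. With $c_n=w^{(n)}/n!$, we have
\[
\sum_{q\ge0}\frac{(-\tau)^q}{q!}\,pg_q
 =f_1(\tau)+f_2(\tau)\sum_{n\ge0}c_n\tau^n .
\]
So the equations $pg_q=0$ are those of Padé approximation. The equations with
$q<s$ determine $f_1$ from $f_2=\sum b_j\tau^j$. Those with $q\ge s$ read
$\sum_j c_{q-j}b_j=0$. The two assertions amount to the nonvanishing of
\[
\det(c_{q-j})_{s\le q\le2s-1,\ 0\le j\le s-1}
\quad\text{and}\quad
\det(c_{q-j})_{s\le q\le2s-2,\ 1\le j\le s-1}.
\]
These contain, with coefficient $1$, the monomials $c_s^s$ and $c_{s-1}^{s-1}$
respectively.

For general $\lambda$, give $w^{(n)}$ the weight $n$ and the elements of $k$ the
weight $0$. By induction on $q$, the entry of $g_q$ at the place of
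$x_i^{(s-1-j)}$ has weight at most $q-j$, and its part of weight $q-j$ is the
corresponding entry for $\lambda=0$. Indeed, the terms produced by the entry
$\lambda$ of $A$, or by differentiating a coefficient, have smaller weight. So the
top-weight parts of the two determinants are those just computed.
\end{pf}

Let $p$ be the unique row such that
\[
pg_0=\dots=pg_{2s-2}=0,\qquad p\varepsilon_2=1 .
\]
Its entries lie in $k(w,\dots,w^{(2s-2)})$, and $pg_{2s-1}\ne0$. We define
\[
\eta=pX .
\]

\begin{pf}[Proof of prop.~\ref{pade}]
Put $p_0=p$ and $p_{a+1}=p_a'+p_aA$. By (\ref{plus}), $p_ag_q=pg_{a+q}$ whenever
$a+q\le2s-1$. Hence the matrix $(p_ag_q)_{0\le a,q<2s}$ is anti-triangular and
invertible, and the rows $p_0,\dots,p_{2s-1}$ are independent. Moreover
$p_ag_0=0$ for $a\le2s-2$, so $\eta^{(a)}=p_aX$ for $a\le2s-1$. Solving this
linear system shows that $X$ has its entries in $k\langle w,\eta\rangle$.

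It follows that $dw,d\eta$ generate $\Omega$ over $D$. They span $M$, so they are
independent. In particular $w,\eta$ are differentially independent over $k$.
\end{pf}

We can now apply \S\ref{sec-path} to $(w,\eta)$, with the same $u$, $A$ and $g_q$.

\begin{stmt}{Lemma}\label{profile}
We have $h(v_1)=2s+1$ and $h(v_i)>0$ for $1\le i\le4s-3$. Moreover
$v_{4s-2}=[w,\eta]_{2s-2}$.
\end{stmt}

\begin{pf}
Let $0\le q\le2s-2$ and $-1\le l\le q-1$. The space $F=C_{q+1}\oplus W_l$ is a
level of $v_{q+l+2}$, and it contains $\omega=p\,dX$. Define two linear forms on
$\Omega$ by their values on the basis (\ref{basis}). The form $\alpha$ sends $dX$
to $g_q$ and the other elements to $0$. The form $\beta$ is the coefficient of
$dw^{(q)}$. Both vanish on $F$. But $pg_q=0$ and (\ref{top}) give
\[
d\omega(\beta,\alpha)=\frac{\partial p}{\partial w^{(q)}}\,g_q
 =-p\,\frac{\partial g_q}{\partial w^{(q)}}=(-1)^{q+1}\ne0 .
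\]
So $F$ is not integrable. The choices $l=q-1$, and $l=q-2$ for $q\ge1$, cover all
indices $1\le i\le4s-3$. For $q=0$ we have $\dim F=2s-1$, so $h(v_1)=2s+1$ by
prop.~\ref{upper}.

Finally, $d\eta=p\,dX+(dp)X$ lies in $C_{2s-1}\oplus W_{2s-2}$. By
lem.~\ref{levels}, it therefore lies in
\[
\pi^s\Lambda_{4s-2}=R\delta^{2s-2}dw+R\pi^s dx_1 .
\]
Since $\nu(d\eta)=0=\nu(\pi^s dx_1)$, it can replace $\pi^s dx_1$ in this basis.
\end{pf}

Say that the oriented edge from $[x]$ to $v_1$ has \emph{type} $(s,\lambda)$. Here
$x$ ranges over all flat outputs. Since $u\,dw=P\,dx_2-wP\,dx_1$, we have
\[
\pi\Lambda_1=\pi\Lambda+R(dx_2-w\,dx_1).
\]
The edge thus corresponds to the line $K(dx_2-w\,dx_1)$ of
$\spn(dx)\simeq\Lambda/\pi\Lambda$. This line is the annihilator of the vector
$Px=(Px_1,Px_2)$.

\begin{stmt}{Lemma}\label{label}
An oriented edge has at most one type. If it has one, the opposite edge has none.
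\end{stmt}

\begin{pf}
An edge of type $(s,\lambda)$ goes from height $0$ to height $2s+1$. This
determines its orientation and the integer $s$.

Suppose that it is also obtained from $\tilde x$ and
$\tilde P=\delta^s-\tilde\lambda$. The levels of dimension $2$ of $[x]$ and
$[\tilde x]$ coincide. So $d\tilde x=J\,dx$, where $J$ is invertible and its
entries have order at most $0$ in $x$. The two lines coincide as well, so
$\tilde P\tilde x$ is proportional to $J\,Px$. The column
$r=\tilde P\tilde x-J\,Px$ satisfies
\[
dr=\tilde P(J\,dx)-J\,P\,dx-(dJ)\,Px ,
\]
so it has order less than $s$ in $x$. Differentiating $\det(r,J\,Px)=0$ with
respect to $x_1^{(s)}$ and $x_2^{(s)}$ shows that $r$ is proportional to both
columns of $J$. Hence $r=0$.

As $s\ge2$, the coefficient of $dx^{(s-1)}$ in $dr$ is $sJ'$. So $J'=0$. Then
$\delta(dJ)=0$, and $dJ=0$ because $\Omega$ is torsion-free. What remains is
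$0=dr=(\lambda-\tilde\lambda)J\,dx$, whence $\lambda=\tilde\lambda$.
\end{pf}

\begin{pf}[Proof of th.~\ref{main}]
Label each edge of type $(s,\lambda)$ by $a_{s,\lambda}$, the opposite edge by
$a_{s,\lambda}^{-1}$, and all other oriented edges by $1$. By lem.~\ref{tree},
the product of the labels along a path depends only on its ends $v,v'$. Call it
$\rho(v,v')$, and put $\rho(x,y)=\rho([x],[y])$. This gives a).

For b), use the path
\[
[x]=v_0,\ v_1,\ \dots,\ v_{4s-2}=[w,\eta]_{2s-2},\ [w,\eta]_{2s-3},\ \dots,\
[w,\eta]_0 .
\]
Its first edge has the label $a_{s,\lambda}$. An edge with a nontrivial label has
one end of positive height, and its other end has height $0$ and only
even-dimensional levels. By lem.~\ref{profile}, no other edge of the path is of
this kind. Indeed, $v_1,\dots,v_{4s-3}$ have positive height, $v_{4s-2}$ has a
level of dimension $1$, and all vertices from $v_{4s-2}$ on have height $0$.

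A path carrying a letter $a_{s,\lambda}^{\pm1}$ passes through a vertex of height
$2s+1$. So c) follows from prop.~\ref{upper}, and d) from lem.~\ref{lem-state}.
\end{pf}

\begin{pf}[Proof of cor.~\ref{group}]
The group $G(k)$ acts on the tree and permutes the flat outputs. It fixes $k$, so
it preserves types, and hence $\rho$. Therefore
\[
\rho(x,\sigma\tau x)=\rho(x,\sigma x)\,\rho(\sigma x,\sigma\tau x)
 =\rho(x,\sigma x)\,\rho(x,\tau x).
\]
By th.~\ref{main}~b), $a_{s,\lambda}\mapsto\varphi_{s,\lambda}$ defines a section
of this homomorphism. The rank of $\mathbf F$ is $|k|$, which gives the assertion
on quotients.

The kernel contains the transformations with a component of order at most $1$, by
th.~\ref{main}~c). It contains those of finite order, because $\mathbf F$ is
torsion-free. If $\sigma$ fixes a vertex $v$, such as $[X]$, then
$\rho(x,\sigma x)=\rho([x],v)\,\rho(\sigma v,\sigma[x])=1$.
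\end{pf}

\begin{pf}[Proof of th.~\ref{states}]
Suppose that all states of the chain have at most $2s$ components. By
lem.~\ref{lem-state} and prop.~\ref{upper}, the chain gives a path whose vertices
have height at most $2s$. This path cannot carry the letter $a_{s,\lambda}$,
contrary to th.~\ref{main}~b).

Conversely, go from $x$ to $X$ by adding one derivative at a time. Then pass
through the spaces $C_q\oplus W_l$, for
\[
(q,l)=(0,0),\ (1,0),\ (1,1),\ (2,1),\ \dots,\ (2s-1,2s-2).
\]
Their dimensions are alternately $2s+1$ and $2s$, and of two consecutive spaces
one contains the other. Each is spanned by exact forms: the $dw^{(a)}$ with
$a\le l$, and the $d(\tilde pX)$, where $\tilde p$ is a row over
$k(w,\dots,w^{(q-1)})$ that annihilates $g_0,\dots,g_{q-1}$. The preceding level
$C_{q+1}\oplus W_{l-1}$ has codimension $2$ in it. So each comes from a state, by
lem.~\ref{lem-state}~c). The last state is $(\eta,w,\dots,w^{(2s-2)})$, from which
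the derivatives of $w$ can be removed one at a time.
\end{pf}

\begin{example}
Take $s=2$ and $\lambda=0$, so that $w=x_2''/x_1''$. With $\xi=x_2-wx_1$ and
$b=w''/(2w')$, the construction gives
\[
\eta=\xi'+b\,\xi+2w'x_1 .
\]
From $\xi''=-2w'x_1'-w''x_1$ one finds $\eta'-b\eta=(b'-b^2)\,\xi$, where $b'-b^2$
is half the Schwarzian derivative of $w$. This yields $\xi$, then $x_1$, then
$x_2$, as rational functions of $w$, $\eta$ and their derivatives.
\end{example}

\begin{example}
For the car of \cite{OS}, the position $x$ of the rear axle is a flat output, and
the heading satisfies $\tan\theta=x_2'/x_1'$. The flat outputs
$(x_1+C\sin\theta,\ x_2-C\cos\theta)$ considered there have order at most $1$ in
$x$, so their word is trivial.

By the preceding example, the slope $w$ of the acceleration is also a component
of a flat output. Any flat output containing $w$ has the word $a_{2,0}$, by
th.~\ref{main}~a)--c), so reaching it from $x$ by moves requires a state with $5$
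components. The functions $(x_2''-\lambda x_2)/(x_1''-\lambda x_1)$, for
$\lambda\in\mathbf R$, already give a continuum of independent letters.
\end{example}

\section*{Conclusion}

In differential dimension $2$, reductions through states of bounded size cannot
reach all flat outputs, and the changes of flat outputs have a free quotient of
the largest possible rank. We have not described the kernel of $\rho$, nor
considered transformations that change the time. In dimension $3$ or more, the
lattices form a building of higher dimension instead of a tree, and our argument
does not decide whether free quotients exist.

\end{document}
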